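# How far can a multiplicative guide improve a regression estimator when the curve crosses zero?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Glad (1998) proposed to guide a local polynomial regression estimator by a multiplicative pilot function. We study the smallest mean integrated squared error that a non-random guide and a scalar bandwidth can give the local constant or local linear version. The design is uniform on the $d$-dimensional torus, the kernel has compact support, and the regression function is a fixed $\mathscr C^2$ function crossing zero with non-vanishing gradient. The smallest error has order $n^{-6/7}$ for $d=1$ and $n^{-3/4}$ for $d\ge2$, up to a logarithmic factor when $d=2$. Without zeros, order $n^{-1}$ is attainable. Positive guides cannot improve on $n^{-(2d+2)/(3d+2)}$, which for $d=1$ is the unguided rate. For radial kernels this bound is attained for a sine function. Moreover, if the zero set is analytic, positive guides depending on $n$ reach $n^{-3/4}$ for $d=2$ and $n^{-2/3}$ for every $d\ge3$, up to logarithms. Fixed positive guides can make the leading coefficient of the integrated squared bias arbitrarily small if and only if $d\ge3$.

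*Key words:* bias reduction, correction factor, harmonic functions, local linear regression, lower bounds, oracle risk, semiparametric regression

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with a $d$-dimensional predictor, and consider the estimation of $m(x)=E(Y|X=x)$.

Glad (1998), building on Hjort & Glad (1995), writes $m=g\cdot r$ with a guide $g$, and smooths only the correction factor $r$. With local polynomial weights $W_i(x)$ the estimator is
$$\hat m(x)=\sum_{i=1}^n W_i(x)\,Y_i\,\frac{g(x)}{g(X_i)}. \tag{1}$$
For a smooth guide bounded away from zero, she shows that the leading variance is that of the unguided estimator, while the leading bias is governed by the roughness of $r$. If $m$ is bounded away from zero, the ideal guide $g=m$ removes the bias, and a fixed bandwidth gives a mean integrated squared error (mise) of order $n^{-1}$.

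Regression functions may cross zero, and then this ideal guide is not available. In her remarks 1 and 2, Glad describes the difficulties near a zero as local and discusses clipping and shifting as remedies. In her section 3.1 she suggests that guiding may be more helpful with several predictors. We ask how much (1) can achieve when $m$ changes sign, and find that the answer does depend on the dimension.

We take a uniform design on the torus, a compactly supported kernel with one bandwidth, and local constant or local linear weights, set to zero when the local design is far from its expectation. The function $m$ is fixed, twice continuously differentiable, and has non-vanishing gradient at its zeros. The guide is non-random, but it may depend on $m$ and $n$ and need not be smooth. Ignoring logarithmic factors, the best attainable mise is as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
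| no guide (classical) | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/(d+4)}$ |
| positive guides | $n^{-4/5}$ | $n^{-3/4}$ | between $n^{-(2d+2)/(3d+2)}$ and $n^{-2/3}$ |
| arbitrary guides | $n^{-6/7}$ | $n^{-3/4}$ | $n^{-3/4}$ |

The upper bounds for positive guides with $d\ge2$ assume a radial kernel and an analytic zero set. For such kernels the exponent $(2d+2)/(3d+2)$ is attained in every dimension by $m(x)=\sin2\pi x_1$. Thus a crossing rules out the parametric rate whatever the guide. In one dimension a positive guide cannot even improve the usual rate, while in higher dimensions it can remove the dependence of the exponent on $d$.

The guided estimator has been generalized by Martins-Filho *et al.* (2008) and Fan *et al.* (2009). The limit theorems of the latter paper exclude the zeros of the guide. Jones *et al.* (1995) and Hengartner *et al.* (2009) use non-parametric pilots, the latter assuming $m>0$ and otherwise referring to Glad's shift. Additive corrections, as in Lee *et al.* (2020), avoid the division. We know of no earlier lower bound for the mise of (1) that holds over all guides.

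Optimizing the risk at one fixed curve over a function-valued tuning parameter goes back to Watson & Leadbetter (1963); see also Devroye & Lugosi (2000). Low (1995) and Derumigny & Schmidt-Hieber (2023) prove bias–variance trade-offs for all estimators, in the worst case over a class of curves. Ours concern the estimator (1) only, but hold at each individual curve.

Section 2 reduces the mise to two integrals and treats arbitrary guides. The lower bound for positive guides is in section 3, and positive guides that improve the rate are constructed in section 4. In section 5 we return to Glad's roughness criterion for a fixed guide.

We do not consider how a guide should be chosen from data. Our constructions use $m$, and their purpose is to show how far the lower bounds can be raised. A logarithmic gap remains for $d=2$, and we do not determine the exact exponent for positive guides when $d\ge3$ and the zero set is curved.

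## 2. The estimator with an arbitrary guide

Let $\mathbb T=R^d/Z^d$. Integrals are over $\mathbb T$ unless the context indicates otherwise, $S(x,\rho)$ is the ball with centre $x$ and radius $\rho$, and $|F|$ is the volume of a set $F$. The following condition is in force throughout.

**Condition 1**

(a) $X$ is uniform on $\mathbb T$, and $\sigma^2(x)=\mathrm{var}(Y|X=x)$ is bounded away from zero and infinity.

(b) $m\in\mathscr C^2(\mathbb T)$, the zero set $\Sigma=\{m=0\}$ is not empty, and $\nabla m\ne0$ on $\Sigma$.

(c) $K$ is an even, Lipschitz probability density supported in the unit ball, with $K(0)>0$.

Fix $a\in(0,1]$ such that $K(t)\ge K(0)/2$ for $|t|\le a$. We write $K_h(t)=h^{-d}K(t/h)$, where $0<h\le1/4$. The positive constants $c$ and $C$, and those implied by $\asymp$ and $O(\cdot)$, never depend on $n$, $h$ or the guide.

By the implicit function theorem and compactness, (b) has three consequences.

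- (G1) $|m(x)|\asymp\mathrm{dist}(x,\Sigma)$.
- (G2) There is an $\epsilon>0$ such that each ball $S(y,\rho)$ with $\rho\le1/4$ contains a ball of radius $\epsilon\rho$ on which $|m|\ge\epsilon\rho$. If $y\in\Sigma$, it contains one such ball for each sign of $m$.
- (G3) $|\{|m|\le t\}\cap S(y,\rho)|\le Ct\rho^{d-1}$, and $|\{|m|\le t\}|\asymp t$ for $0<t\le1$.

Put $z(t)=1$ for the local constant estimator and $z(t)=(1,t^{\rm T})^{\rm T}$ for the local linear one. With $z_i=z((X_i-x)/h)$, the weights are
$$W_i(x)=n^{-1}K_h(X_i-x)\,e_1^{\rm T}A_x^{-1}z_i,\qquad A_x=n^{-1}\sum_{i=1}^nK_h(X_i-x)z_iz_i^{\rm T}.$$
The matrix $A=EA_x$ is positive definite, does not depend on $x$ or $h$, and satisfies $e_1^{\rm T}A^{-1}z(t)=1$.

Even the unguided local linear estimator needs a safeguard in order to have finite unconditional variance (Seifert & Gasser, 1996). We use the weights above on the event $\Omega_x=\{\|A_x-A\|\le\eta_0\}$, and put $\hat m(x)=0$ otherwise. The constant $\eta_0>0$ is so small that, on $\Omega_x$, we have $\|A_x^{-1}\|\le2\|A^{-1}\|$ and $\frac12\le e_1^{\rm T}A_x^{-1}z(t)\le2$ for $|t|\le1$.

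A *guide* is any non-random measurable real function $g$ that is non-zero almost everywhere. Write
$$\psi=1/g,\qquad r=m\psi,\qquad u=K_h*r,\qquad b=gu-m,\qquad s=r-u=-\psi b,$$
and define
$$B=\int b^2,\qquad V=\frac1n\iint K_h^2(x-y)\frac{g^2(x)}{g^2(y)}\,dy\,dx .$$
If $V<\infty$, then $\psi$ is square integrable on $S(x,ah)$ for almost every $x$, and hence on $\mathbb T$. In that case $u$ is continuous and $B$ is well defined. If $V=\infty$ we put $B+V=\infty$. Symmetrizing in $x$ and $y$ gives
$$V\ge(nh^d)^{-1}\int K^2. \tag{2}$$

**Lemma 1**

*There is a constant $C_0\ge1$ such that, for every guide, $\mathrm{mise}(g,h)=E\int(\hat m-m)^2$ satisfies $\mathrm{mise}(g,h)\ge c$ if $nh^d<C_0$, and $\mathrm{mise}(g,h)\asymp B+V$ if $nh^d\ge C_0$.*

*Proof.* We have $E\|A_x-A\|^2\le C/(nh^d)$, and one observation contributes at most $C/(nh^d)$ to $A_x$. For large $C_0$ and $nh^d\ge C_0$, both $P(\Omega_x^c)$ and $P(\Omega_x^c|X_1)$ are therefore at most $C/(nh^d)\le\frac12$. If instead $nh^d<C_0$, the ball $S(x,h)$ is empty with probability at least $c$, and the first claim follows.

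Let $nh^d\ge C_0$ and $V(x)=n^{-1}g^2(x)\int K_h^2(x-y)\psi^2(y)\,dy$. On $\Omega_x$ we have $W_i(x)\asymp n^{-1}K_h(X_i-x)$, so the expected conditional variance of $\hat m(x)$ is $\asymp V(x)$. This settles the case $V=\infty$.

Suppose $V<\infty$. On $\Omega_x$ the conditional mean of $\hat m(x)$ is $g(x)e_1^{\rm T}A_x^{-1}Z_x$, where $Z_x=n^{-1}\sum_iK_h(X_i-x)z_ir(X_i)$. Since $u(x)=e_1^{\rm T}A^{-1}EZ_x$, on $\Omega_x$ we have
$$|e_1^{\rm T}A_x^{-1}Z_x-u(x)|\le C|Z_x-EZ_x|+C\|A_x-A\|\,|EZ_x|.$$
Put $I=\int K_h^2(x-y)r^2(y)\,dy$. Then $E|Z_x-EZ_x|^2\le CI/n$ and $|EZ_x|^2\le Ch^dI$. As $|r|\le C|\psi|$, the conditional bias on $\Omega_x$ differs from $b(x)$ by a variable with second moment at most $CV(x)$. Hence
$$E[1_{\Omega_x}\{\hat m(x)-m(x)\}^2]\asymp b^2(x)+V(x).$$
The events $\Omega_x^c$ add at most $C/(nh^d)$ to the mise, which is at most $CV$ by (2). □

Both lower bounds use the following consequence of the form of $V$.

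**Lemma 2**

*Let $V<\infty$. Suppose that every ball of radius $ah$ contains a set of volume at least $ch^d$ on which $|\psi|\le L$. Then*
$$\|\psi\|_2^2\le CL^2nh^dV\qquad\text{and}\qquad\|s\|_1\le CL(nh^dBV)^{1/2}.$$

*Proof.* We have
$$nV\ge ch^{-2d}\int\psi^2(y)\int_{S(y,ah)}g^2(x)\,dx\,dy\ge ch^{-d}L^{-2}\|\psi\|_2^2 .$$
The second inequality follows from $\|s\|_1\le\|\psi\|_2B^{1/2}$. □

Let $M_n$ be the infimum of $\mathrm{mise}(g,h)$ over all guides and all $h\le1/4$.

**Theorem 1**

*Under condition 1, as $n\to\infty$,*
$$M_n\asymp n^{-6/7}\quad\text{for }d=1,\qquad M_n\asymp n^{-3/4}\quad\text{for }d\ge3,$$
*and $cn^{-3/4}(\log n)^{-1/2}\le M_n\le Cn^{-3/4}$ for $d=2$.*

*Proof.* We begin with the lower bounds. By lemma 1 it suffices to bound $B+V$, assuming that it is finite and that $nh^d\ge C_0$. Let $c_1$ be a small constant. If $B\ge c_1h^{d+2}$, then (2) gives
$$B+V\ge cn^{-(d+2)/(2d+2)}\ge cn^{-3/4},$$
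which suffices. So assume $B<c_1h^{d+2}$.

By (G2) and Chebyshev's inequality, each ball of radius $ah$ then contains a set of volume $ch^d$ on which $|gu|=|m+b|\ge ch$. Hence $U=\max|u|>0$, and lemma 2 applies with $L=CU/h$. Writing $\kappa=h^{2-d}/n\le1$, we get
$$\kappa\|\psi\|_2^2\le CU^2V,\qquad\|s\|_1\le CU(BV/\kappa)^{1/2}. \tag{3}$$

Next we bound the oscillation of $u$. The Fourier coefficients $k_\xi$ of $K_h$, $\xi\in Z^d$, are real and satisfy $1-k_\xi\ge c\min(1,h^2|\xi|^2)$ and $\sum k_\xi^2\le Ch^{-d}$. For $\xi\neq0$, the coefficient of $r$ is that of $s$ divided by $1-k_\xi$. Since $u=K_h*s+K_h*K_h*r$, we obtain, with $\bar u=\int r$,
$$\max|u-\bar u|\le\|s\|_1\Big\{\max K_h+\sum_{\xi\ne0}\frac{k_\xi^2}{1-k_\xi}\Big\}\le C\gamma\|s\|_1. \tag{4}$$
Here $\gamma$ equals $h^{-2}$, $h^{-2}\log(1/h)$ and $h^{-d}$ for $d=1$, $d=2$ and $d\ge3$ respectively, as is seen by splitting the sum at $|\xi|=1/h$. There are two cases.

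Suppose first that $\max|u-\bar u|>U/4$. Then (3) and (4) give $BV\ge c\kappa/\gamma^2$. We eliminate $h$ by multiplying with a power of (2):
$$\begin{array}{lll}
d=1:& BV\ge ch^5/n, & BV^6\ge cn^{-6};\\[2pt]
d=2:& BV\ge ch^4/(n\log^2n), & BV^3\ge cn^{-3}(\log n)^{-2};\\[2pt]
d\ge3:& BV\ge ch^{d+2}/n, & BV^{2+2/d}\ge cn^{-2-2/d}.
\end{array}$$
Accordingly $B+V$ is at least a constant times $n^{-6/7}$, $n^{-3/4}(\log n)^{-1/2}$ or $n^{-(2d+2)/(3d+2)}$. The last of these exceeds $n^{-3/4}$ for $d\ge3$.

In the remaining case $|u|\ge U/2$ everywhere. As $\psi=u/(m+b)$, the first part of (3) gives
$$B+V\ge c\int\Big\{b^2+\frac{\kappa}{(m+b)^2}\Big\}.$$
Put $\delta=\kappa^{1/4}$. Where $|m|\le\delta$, either $|b|\ge\delta$ or $|m+b|\le2\delta$, so the integrand is at least $\delta^2/4$. By (G3), $B+V\ge c\kappa^{3/4}$. For $d\ge2$ we have $\kappa\ge1/n$. For $d=1$ we add (2) and use $(h/n)^{3/4}+(nh)^{-1}\ge n^{-6/7}$. This proves the lower bounds.

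For the upper bounds take a small $\delta\le h$ and let
$$g=m\ \text{ where }|m|\ge\delta,\qquad g=\tfrac12\delta\,\mathrm{sign}(m)\ \text{ where }|m|<\delta. \tag{5}$$
Then $r=1+\phi(m/\delta)$ with $\phi(t)=(2|t|-1)1\{|t|<1\}$. Since $\int\phi=0$, the function $\phi$ has a primitive $\Phi$ supported in $[-1,1]$. The vector field $w=\nabla m/|\nabla m|^2$ is $\mathscr C^1$ near $\Sigma$, and $\phi(m/\delta)=\delta\,w\cdot\nabla\{\Phi(m/\delta)\}$. Integration by parts and (G3) give
$$|u-1|\le C\delta\cdot h^{-d-1}\cdot\delta h^{d-1}=C\delta^2/h^2 .$$
Moreover $u=1$ outside a set of volume $Ch$ on which $|g|\le Ch$. From $b=g(u-1)+(g-m)$ we get $B\le C(\delta^4/h+\delta^3)\le C\delta^3$.

For $|x-y|\le h$ we have $|g(x)|\le2|g(y)|+Ch$, and (G3) gives $\int g^{-2}\le C/\delta$. Thus $V\le C(nh^d)^{-1}(1+h^2/\delta)$. Choose $h=n^{-1/7}$ and $\delta=h^2$ if $d=1$. Choose $h=1/4$ and $\delta=n^{-1/4}$ if $d\ge2$. □

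*Remark 1.* The exact guide $g=m$ has $V=\infty$. The factor $\frac12$ in (5) is what makes the errors in the correction factor cancel across $\Sigma$. If the responses are first shifted by a constant $a_0>\max|m|$, the guide $m+a_0$ with $h=1/4$ has $B=0$ and $V=O(n^{-1})$. Glad's shift therefore changes the order of the attainable risk, and no modification of the guide can replace it.

*Remark 2.* By conditioning, the lower bounds for the mise extend to guides and bandwidths computed from an independent sample. They do not cover guides computed from the same sample, clipped ratios $g(x)/g(X_i)$, or local fits whose weights involve the guide, as in Fan *et al.* (2009).

## 3. The estimator with a positive guide

The guide (5) jumps across zero. A continuous guide that stays away from zero has one sign, which we may take to be positive. The correction factor then inherits the sign changes of $m$, and this forces a trade-off between $B$ and $V$. Let $M_n^+$ be the infimum of $\mathrm{mise}(g,h)$ over positive guides and $h\le1/4$.

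**Theorem 2**

*Under condition 1, every positive guide with $V<\infty$ satisfies*
$$BV\ge c\,h^{d+2}/n. \tag{6}$$
*Consequently $M_n^+\ge cn^{-(2d+2)/(3d+2)}$, and $M_n^+\asymp n^{-4/5}$ for $d=1$.*

*Proof.* We use the flux argument familiar from electrical networks (Doyle & Snell, 1984), with $r$ as the voltage and $s$ as the injected current. For a level set $F=\{r>t\}$, the symmetry of $K$ gives
$$\int_F\int_{F^c}K_h(x-y)\{r(x)-r(y)\}\,dy\,dx=\int_Fs\le\|s\|_1, \tag{7}$$
and the integrand on the left is non-negative.

Let $\rho=\epsilon ah/4$, with $\epsilon$ from (G2), and let $\mu(x)$ be a median of $r$ on $S(x,\rho)$. Suppose that $|x-x'|\le ah/2$ and $\mu(x)>\mu(x')$. Take $t=\mu(x')$ in (7), and restrict the integration to
$$\big(S(x,\rho)\cap\{r\ge\mu(x)\}\big)\times\big(S(x',\rho)\cap\{r\le\mu(x')\}\big).$$
Each factor has volume at least $ch^d$, and $K_h\ge ch^{-d}$ on the product. It follows that
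$$|\mu(x)-\mu(x')|\le\Lambda:=Ch^{-d}\|s\|_1\qquad\text{whenever }|x-x'|\le ah/2. \tag{8}$$

If $y\in\Sigma$, then by (G2) the ball $S(y,ah/4)$ contains balls of radius $\rho$ on which $r>0$ and $r<0$ respectively. So $\Lambda>0$ and $|\mu(y)|\le\Lambda$. Applying (8) repeatedly along a shortest path to $\Sigma$ gives
$$|\mu(x)|\le C\Lambda\{1+\mathrm{dist}(x,\Sigma)/h\}\qquad\text{for all }x. \tag{9}$$

By (G2), any ball of radius $ah$ contains a ball $S(x,\rho)$ on which $|m|\ge\rho$. There $r$ has constant sign, so $|r|\le|\mu(x)|$ on at least half of it. By (G1), $h+\mathrm{dist}(x,\Sigma)\le C|m|$ throughout $S(x,\rho)$. Hence (9) shows that $\psi=|r|/|m|\le C\Lambda/h$ on that half. Lemma 2 now gives
$$h^d\Lambda=C\|s\|_1\le C(\Lambda/h)(nh^dBV)^{1/2},$$
and cancelling $\Lambda$ proves (6).

Together with (2) this yields $BV^{2+2/d}\ge cn^{-2-2/d}$, and the bound for $M_n^+$ follows from lemma 1. For $d=1$ it is attained by $g=1$ and $h=n^{-1/5}$. □

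*Remark 3.* The obstruction is global, and the periodic setting matters. On an interval, a curve with a single simple zero $x_0$ admits the one-signed guide $m(x)/(x-x_0)$, whose correction factor is reproduced exactly by the local linear estimator. On the circle there are at least two crossings.

## 4. Positive guides that improve the rate

In this section $K$ is radial, so that convolution with $K_h$ reproduces harmonic functions. We look for correction factors that have the sign of $m$ and are harmonic, or nearly so, outside a very small set.

**Theorem 3**

*Assume condition 1 and let $K$ be radial. For all large $n$ there are a positive guide $g\in\mathscr C^\infty(\mathbb T)$ and a bandwidth $h$, both depending on $n$, for which $\mathrm{mise}(g,h)$ is at most*

*(a) $Cn^{-(2d+2)/(3d+2)}$, if $\Sigma=\{x:\sin2\pi x_1=0\}$;*

*(b) $Cn^{-3/4}(\log n)^{1/2}$, if $d=2$ and $\Sigma$ is a real analytic submanifold;*

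*(c) $Cn^{-2/3}(\log n)^{2d/3}$, if $d\ge3$ and $\Sigma$ is a real analytic submanifold.*

Part (a) shows that the exponent in theorem 2 cannot be improved in any dimension. The three parts are proved in the subsections below. All of them use the next lemma, which concentrates the bias on a fraction of a small set $F$ without changing the order of the variance.

**Lemma 3**

*Let $\psi_0$ and $\psi_1$ be bounded measurable functions with $\inf\psi_0>0$ and $\psi_1\ge0$, such that*
$$\psi_0(y)+\psi_1(y)\le C\psi_0(x)\qquad\text{for }|x-y|\le h. \tag{10}$$
*Suppose that $\psi_1$ vanishes outside a set $F$ of positive volume on which $|m|\le\tau$. Put $r_0=m(\psi_0+\psi_1)$, $u_0=m\psi_0$ and $b_0=(K_h*r_0-u_0)/\psi_0$. Then some positive $\mathscr C^\infty$ guide has*
$$B\le C(\|b_0\|_2^2+\tau^2|F|^2),\qquad V\le C/(nh^d).$$

*Proof.* Let $\theta=|F|$, and let $F_j$ consist of those $x\in F$ for which the fractional part of $jx_1$ is less than $\theta$. Take $\psi=\psi_0+\theta^{-1}\psi_11_{F_j}$. As $j\to\infty$, $\theta^{-1}1_{F_j}$ converges weakly to $1_F$. Hence $|F_j|\to\theta^2$, and $K_h*(m\psi)\to K_h*r_0=\psi_0(m+b_0)$ pointwise and boundedly.

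Since $\psi\ge\psi_0$, with equality outside $F_j$, we have $|b|\le|b_0|+\tau1_{F_j}$ up to a term tending to zero in $L_2$. This bounds $B$ for large $j$. By (10),
$$V\le C(nh^d)^{-1}\int(1+\theta^{-1}1_{F_j})^2\le C/(nh^d)$$
for large $j$. Finally, $1/\psi$ is bounded away from zero and infinity. By dominated convergence it can be mollified with arbitrarily small changes in $B$ and $V$. □

We need two objects from potential theory. Let $G$ be the Green function of $\mathbb T$, so that $-\Delta G$ is the unit mass at $0$ minus Lebesgue measure. It is even in each coordinate and analytic away from $0$. Near $0$ it differs from the Newtonian kernel by an analytic function.

For $\nu\in R^d$, let $D_\nu(x)=\nu\cdot x/|x|^d$. By Newton's theorem, convolving $D_\nu$ with a bounded radial density multiplies $D_\nu(x)$ by the mass that the density gives to $S(0,|x|)$. Let $J_h$ be the uniform density on $S(0,h)$, and let $\omega_1(x)$ and $\omega_2(x)$ be the masses given to $S(0,|x|)$ by $J_h$ and $K_h*J_h$. Then
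$$K_h*(D_\nu\omega_1)=D_\nu\omega_2,\qquad c\,\omega_1\le\omega_2\le\omega_1=\min(1,|x|^d/h^d), \tag{11}$$
and $\omega_2=1$ for $|x|\ge2h$. The inequalities hold because $K_h*J_h$ is bounded by $\max J_h$, and is at least $ch^{-d}$ on $S(0,ch)$.

### 4.1. A flat zero set

We prove (a). Changing the sign of $m$ if necessary, we have $m/\sin2\pi x_1\asymp1$.

Let $P$ be the multiple of $\partial G/\partial x_1$ that equals $D_{e_1}+H$ near $0$, with $H$ harmonic. It is harmonic away from $0$ and odd in $x_1$. So $P$ vanishes on $\Sigma\setminus\{0\}$, and $H=O(|x_1|)$. By the maximum principle and Hopf's boundary point lemma in the slab $0<x_1<\frac12$, we have $P/m\asymp|x|^{-d}$.

For small $h$, put $r_0=D_{e_1}\omega_1+H$ and $u_0=D_{e_1}\omega_2+H$ on $S(0,2h)$, and $r_0=u_0=P$ elsewhere. By (11) and the mean value property, $K_h*r_0=u_0$ everywhere. Let $\psi_0=u_0/m$ and $\psi_1=(r_0-u_0)/m\ge0$. Both $\psi_0$ and $\psi_0+\psi_1$ are $\asymp\max(|x|,h)^{-d}$, so (10) holds.

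Lemma 3 applies with $b_0=0$, $F=S(0,2h)$ and $\tau=Ch$. It gives
$$B+V\le C\{h^{2d+2}+(nh^d)^{-1}\}.$$
Take $h=n^{-1/(3d+2)}$ and use lemma 1. □

### 4.2. An analytic zero set in two dimensions

We prove (b). Regard $x$ as a complex variable. Each of the finitely many components of $\Sigma$ has a regular, $2\pi$-periodic analytic parametrization. This extends to a conformal map $x=\Gamma(\zeta)$ of a periodic strip $\{\zeta=\alpha+i\eta:|\eta|\le4\eta_1\}$ onto a neighbourhood of the component. We choose these neighbourhoods disjoint, and orient the curves so that $m/\eta\asymp1$.

On each strip consider
$$P_N=-\mathrm{Im}\cot(N\zeta/2)=\frac{\sinh N\eta}{\cosh N\eta-\cos N\alpha},\qquad N=\lceil3\eta_1^{-1}\log(1/h)\rceil .$$
This function is harmonic apart from $N$ poles $x_j=\Gamma(\zeta_j)$, where $\zeta_j=2\pi j/N$. For $|\eta|\ge\eta_1$ it equals $\mathrm{sign}(m)+O(h^3)$. Define $P=P_N$ where $|\eta|<3\eta_1$, and $P=\mathrm{sign}(m)$ on the rest of $\mathbb T$.

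Let $t$ denote the distance to the nearest pole. If $N|\eta|\le1$, then $t\le C/N$, the numerator of $P_N$ is $\asymp N\eta$, and its denominator is $\asymp N^2t^2$. Elsewhere $|P|\asymp1$ and $t\asymp|m|\ge c/N$. Therefore
$$P/m\asymp(Nt^2)^{-1}+t^{-1}\qquad\text{on }\mathbb T. \tag{12}$$

For small $h$ the balls $S(x_j,3h)$ are disjoint. Put $r_0=P\,\omega_1(\cdot-x_j)$ and $u_0=P\,\omega_2(\cdot-x_j)$ on $S(x_j,2h)$, and $r_0=u_0=P$ elsewhere. Define $\psi_0$ and $\psi_1$ as in section 4.1. Then $\psi_1\ge0$, and both $\psi_0$ and $\psi_0+\psi_1$ have the order in (12) with $t$ replaced by $\max(t,h)$. So (10) holds.

It remains to bound $b_0$. Outside the balls $S(x_j,2h)$ it vanishes where $|\eta|\le2\eta_1$, by the mean value property, and is $O(h^3)$ elsewhere. Near a pole we use $\cot v=1/v+O(|v|)$ and $1/(\zeta-\zeta_j)=\Gamma'(\zeta_j)/(x-x_j)+O(1)$. These give, for suitable vectors $\nu_j$,
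$$P=D_{\nu_j}(\cdot-x_j)+H_j,\qquad|H_j|\le C(N^{-1}+Nh)\le C/N\quad\text{on }S(x_j,3h).$$
By (11) the term $D_{\nu_j}$ does not contribute to $K_h*r_0-u_0$, which is therefore $O(1/N)$ on $S(x_j,2h)$. There $\psi_0\asymp(Nh^2)^{-1}$, so $|b_0|\le Ch^2$. Altogether $\|b_0\|_2^2\le CNh^6$.

Lemma 3, with $F=\bigcup_jS(x_j,2h)$ and $\tau=Ch$, gives
$$B+V\le C\{N^2h^6+(nh^2)^{-1}\}.$$
Take $h=(n\log^2n)^{-1/8}$. □

### 4.3. An analytic zero set in higher dimensions

We prove (c). Write $\rho(x)=\mathrm{dist}(x,\Sigma)$. By the Cauchy–Kovalevskaya theorem there is a harmonic function $v$ near $\Sigma$ with $v=0$ and $\nabla v=\nabla m/|\nabla m|$ on $\Sigma$. Let $\chi$ be smooth, odd, non-decreasing and concave on $[0,\infty)$, with $\chi(t)=t$ near $0$ and $\chi$ constant beyond a small positive threshold.

Extend $r_*=\chi(v)$ by constants to all of $\mathbb T$. Then $r_*$ is smooth and $r_*/m\asymp1$. The function
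$$\lambda=-\Delta r_*=-\chi''(v)|\nabla v|^2$$
satisfies $\lambda m\ge0$ and $\int\lambda=0$, and it vanishes on $\{\rho<4t_1\}$ for some $t_1>0$.

We replace $\lambda$ by a few point masses. Divide its support into a fixed number of pieces of small diameter, each on one side of $\Sigma$. By Tchakaloff's (1957) theorem, a finite, positive, absolutely continuous measure with compact support in $R^d$ has the same moments up to degree $N$ as some positive measure on at most $\binom{N+d}{d}$ points of the support. Apply this to $|\lambda|$ on each piece, with $N=\lceil d\log_2(1/h)\rceil$.

This gives at most $CN^d$ points $y_j$ with $\rho(y_j)\ge4t_1$, and weights $w_j$ with the sign of $m(y_j)$, such that $\sum w_j=0$ and $\sum|w_j|=\int|\lambda|$. Define
$$r_1=\int r_*+\sum_jw_jG(\cdot-y_j),$$
to be compared with $r_*=\int r_*+G*\lambda$.

If the pieces are small enough and $\rho(x)\le3t_1$, then $G(x-\cdot)$ is within $C2^{-N}$ of its Taylor polynomial of degree $N$ on each piece. Hence
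$$|r_1-r_*|\le Ch^d\qquad\text{on }\{\rho\le3t_1\}. \tag{13}$$
The function $r_1$ is harmonic away from the $y_j$, superharmonic on $\{m>0\}$ and subharmonic on $\{m<0\}$. By (13) and the maximum principle, $r_1\,\mathrm{sign}(m)\ge c$ on $\{\rho\ge t_1/2\}$ for small $h$.

Put $r_0=J_h*r_1$ and $u_0=K_h*J_h*r_1$ on $\{\rho\ge t_1\}$, and $r_0=u_0=r_*$ elsewhere. Define $\psi_0$ and $\psi_1$ as before. The mean value inequalities show that $\psi_1\ge0$, and that $\psi_1=0$ outside $F=\bigcup_jS(y_j,2h)$.

After addition of a constant, $G\asymp|x|^{2-d}$. At any point, the masses on the other side of $\Sigma$ contribute $O(1)$ to $r_1$. Together with the lower bound for $|r_1|$, this shows that both $\psi_0$ and $\psi_0+\psi_1$ are
$$\asymp1+\sum_j|w_j|\max(|x-y_j|,h)^{2-d}.$$
So (10) holds.

By (13) and the mean value property, $r_0=J_h*r_1+O(h^d)$ and $u_0=K_h*J_h*r_1+O(h^d)$ on all of $\mathbb T$. Thus $b_0=O(h^d)$. Lemma 3, with $\tau=\max|m|$, gives
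$$B+V\le C\{(Nh)^{2d}+(nh^d)^{-1}\}.$$
Take $h^d=n^{-1/3}(\log n)^{-2d/3}$. □

## 5. Comparison for a fixed guide

Glad's expansions concern a smooth guide that stays fixed as $n$ grows. With a common bandwidth, and a kernel whose covariance matrix is a multiple of the identity, the leading integrated squared bias is proportional to $h^4R(g)$, where
$$R(g)=\int\{g\,\Delta(m/g)\}^2 .$$
The ratio of the minimum approximate mise values with and without the guide is $\{R(g)/R(1)\}^{d/(d+4)}$. Whether this ratio can be made arbitrarily small depends only on the dimension.

**Theorem 4**

*Under condition 1(b), the infimum of $R(g)$ over positive guides $g\in\mathscr C^\infty(\mathbb T)$ is positive for $d\le2$ and zero for $d\ge3$.*

*Proof.* Let $d\le2$. The function $r=m/g$ is not constant and vanishes on $\Sigma$. Integration by parts gives
$$\int|\nabla r|^2=-\int\frac{r^2}{m}\,g\Delta r\le R(g)^{1/2}\Big(\int\frac{r^4}{m^2}\Big)^{1/2}. \tag{14}$$
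Divide $\mathbb T\setminus\Sigma$ into Whitney cubes $Q$, whose sides $\ell\le1$ satisfy $\ell\asymp|m|$ on $Q$. The Sobolev embedding of $H^1$ in $L_4$, scaled to $Q$, gives
$$\int_Q\frac{r^4}{m^2}\le C\ell^{2-d}\Big\{\int_Q\Big(|\nabla r|^2+\frac{r^2}{m^2}\Big)\Big\}^2 .$$
Sum over $Q$, using $\ell^{2-d}\le1$ and Hardy's inequality $\int r^2/m^2\le C\int|\nabla r|^2$ for functions vanishing on $\Sigma$. We get $\int r^4/m^2\le C(\int|\nabla r|^2)^2$, and (14) yields $R(g)\ge c$.

Now let $d\ge3$. Let $q$ be smooth and positive on $\mathbb T\setminus\{0\}$, with $q(x)=|x|^{-d}$ for $|x|\le1/4$. For $y\in\Sigma$ and $0<|x-y|<1/4$,
$$\frac{\Delta_x\{m(x)q(x-y)\}}{q(x-y)}=\Delta m(x)+2d\,\frac{m(x)-\nabla m(x)\cdot(x-y)}{|x-y|^2}.$$
The right side is bounded, by Taylor's formula and $m(y)=0$. Thus
$$|\Delta_x\{m(x)q(x-y)\}|\le Cq(x-y)\qquad\text{for }y\in\Sigma,\ x\ne y. \tag{15}$$

Define $\psi_*(x)=\int_\Sigma q(x-y)|\nabla m(y)|^{-1}dy$, the integral being with respect to surface measure. Let $x$ have small distance $\rho$ from $\Sigma$, and write $\Sigma$ as a graph over its tangent plane at the point nearest to $x$. For a small fixed $t_0$, and with $t\in R^{d-1}$,
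$$|m(x)|\psi_*(x)=\int_{|t|<t_0}\frac{\rho\{1+O(\rho+|t|)\}}{(\rho^2+|t|^2)^{d/2}}\,dt+O(\rho)=c_d+O\{\rho\log(1/\rho)\},$$
where $c_d=\int_{R^{d-1}}(1+|t|^2)^{-d/2}dt$. Put $v=m\psi_*-c_d\,\mathrm{sign}(m)$. Near $\Sigma$, but off it,
$$|v|\le C\rho\log(1/\rho),\quad|\Delta v|\le C/\rho,\quad|\nabla v|\le C\log(1/\rho),\quad\psi_*\asymp1/\rho. \tag{16}$$
The second bound comes from (15). The third comes from the interior estimate $|\nabla v(x)|\le C(\rho^{-1}\sup|v|+\rho\sup|\Delta v|)$, with suprema over $S(x,\rho/2)$; see Gilbarg & Trudinger (2001, sect. 3.4).

Fix a small $\tau>0$. Replace $\psi_*$ by a Riemann sum $\psi_N=\sum_{j=1}^Nw_jq(\cdot-y_j)$, with $w_j>0$ and $y_j\in\Sigma$. These sums converge to $\psi_*$ in $\mathscr C^2$ on $\{|m|\ge\tau\}$. We may therefore assume that (16) holds for $\psi_N$ on $\{\tau\le|m|\le2\tau\}$, with constants independent of $\tau$.

Next remove the poles. Let $q_1$ be smooth and positive on $R^d$ and equal to $|x|^{-d}$ for $|x|\ge1$. In $\psi_N$, replace $q(x)$ by $\delta^{-d}q_1(x/\delta)$ for $|x|\le\delta$, where $\delta$ is so small that the balls $S(y_j,\delta)$ lie in $\{|m|<\tau\}$. On these balls $|m|\le C\delta$, and (15) holds for the modified terms with $C/\delta$ in place of $C$. As the weights are positive, $|\Delta(m\psi_N)|/\psi_N$ is at most $C/\delta$ on the balls and at most $C$ elsewhere.

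Finally, let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put
$$1/g=\chi(m/\tau)\,\psi_N+\{1-\chi(m/\tau)\}\,c_d/|m| .$$
This is a positive $\mathscr C^2$ function. On $\{|m|\le\tau\}$ it equals $\psi_N$. On $\{|m|\ge2\tau\}$ the factor $m/g$ is locally constant. In between, (16) gives $|\Delta(m/g)|\le C\tau^{-1}\log(1/\tau)$ and $g\le C\tau$. By (G3),
$$R(g)\le C\tau\log^2(1/\tau)+CN\delta^{d-2}.$$
Let first $\delta$ and then $\tau$ tend to zero. Approximating $g$ in $\mathscr C^2$ by smooth functions completes the proof. □

*Remark 4.* For $d=2$, a radial kernel and an analytic zero set, theorems 3 and 4 together show that a positive lower bound for the roughness functional need not limit the exact risk. No fixed positive guide reduces the approximate mise by more than a constant factor, yet smooth positive guides varying with $n$ improve the rate from $n^{-2/3}$ to nearly $n^{-3/4}$.
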